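# Tying the Heads of Multi-Task Learning: A Sharp Threshold for Its Equivalence with Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) with one head per task has the same objective as last-layer gradient-based meta-learning (GBML). Few-shot classification with $C$ classes has $\binom Ck$ tasks, however, so the MTL model that is trained in practice stores one row per class and forms each head by selecting $k$ rows. We determine how much of the equivalence survives this tying. For normalized features, cross-entropy loss and ridge penalty $\lambda\le1$, the largest gap between the two objectives is, up to absolute constants and for every $k\ge2$,

$$\min\Big\{\log k,\ \ \lambda\log^2\Big(1+\sqrt{e^{1/\lambda}/(\lambda k)}\Big)\Big\}.$$

There is thus a phase transition at $\lambda\log k=1$. With more ways than this, the two methods have close heads, predictions and backbone gradients, with no assumption on width or depth. As $\lambda\log k\to0$, the gap approaches its maximum value $\log k$. Tied MTL can then reject a representation that solves every unseen task in favor of one that is near chance. For the squared and SVM losses, no number of ways closes the gap.

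## 1 Introduction

Wang, Zhao and Li (2021) connected two ways of learning a shared representation. They observed that multi-head MTL and last-layer GBML have the same optimization formulation, and they compared the resulting predictors for wide, deep networks. They also found that MTL is competitive with strong meta-learners on few-shot benchmarks at a fraction of the cost.

Their theory and their experiments concern different models. The theory gives each task its own head. The benchmarks have too many tasks for that, so the experiments use a single $C$-way classifier, from which each task takes the rows of its $k$ classes. This is introduced as a way to save memory, but it also imposes a constraint. A meta-learner can choose the row of a class after seeing its competitors, while the tied model must use one row against all of them. This raises the question:

> *When does MTL with tied rows still optimize the meta-learning objective?*

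We answer it in the worst case over representations, so the positive results cover any backbone, including one whose features change during training. The answer is governed by the number of ways and the strength of the penalty. Our contributions are:

- *The exact order of the gap.* We prove matching upper and lower bounds for all $k\ge2$ and $\lambda\le1$. For a fixed tolerance and $\lambda\to0$, the number of ways needed is $\exp((1+o(1))/\lambda)$.
- *Closeness above the threshold.* Heads, predictions and backbone gradients agree. Both objectives also agree with whole-classification pre-training, up to the offset $\log(C/k)$.
- *Separation below the threshold.* We characterize when tying can remove almost all the value of a representation, and show that this can change accuracy on unseen tasks from perfect to near chance.

## 2 Related Work

**MTL and Meta-Learning.** The equivalence of Wang, Zhao and Li (2021) concerns methods that adapt the last layer: ANIL (Raghu et al., 2020), MetaOptNet (Lee et al., 2019) and R2D2 (Bertinetto et al., 2019). Their comparison of predictors is in the kernel regime. Later analyses show that ANIL learns linear representations (Collins et al., 2022; Yüksel et al., 2023). None of these analyses ties rows across tasks.

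**Global Classifiers.** Pre-training on all classes is a strong few-shot baseline (Tian et al., 2020), and Miranda et al. (2023) conjecture that it does not differ from meta-learning. The closest theory is that of Wang, Pontil and Ciliberto (2021) and Wang, Falk, Pontil and Ciliberto (2022). They bound the loss of selected rows by the $C$-way loss, and show that the two minima agree when all $C$ classes are separable. We compare selected rows with heads *optimized for each task*, in both directions and without separability. Daniely et al. (2012) showed that all-pairs classifiers are strictly more expressive than one multiclass linear classifier, which is a qualitative precursor of our separation at $k=2$.

**Sampled Normalizers.** Replacing a softmax normalizer by a sample has been studied for sampled softmax (Rawat et al., 2019) and contrastive learning (Wang and Isola, 2020; Bao et al., 2022; Whiteley, 2026). An offset $\log(C/k)$ and errors exponential in the logit scale appear in that literature, and Theorem 2(iii) is in the same spirit. There the scores are not refitted to each sample of competitors, and refitting is the effect we measure. Thresholds at logit scale $\log k$ are familiar from the random energy model (Derrida, 1981) and importance sampling (Chatterjee and Diaconis, 2018). In stochastic programming, a gap of our type is called the expected value of perfect information (see Madansky, 1960).

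## 3 Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 3.1 Tasks and Representations

A representation $\phi$ maps inputs to the unit ball of $\mathbb R^d$. For each class $a\in[C]$, let $P_a$ be the finitely supported distribution of its features $z=\phi(x)$. We write $P_a[f]$ for the mean of $f$, and $\mu_a=P_a[z]$.

A task is a $k$-subset $S\subseteq[C]$, with $2\le k\le C$. For a head $W$ with rows $w_c$, define

$$p^W_S(c\mid z)=\frac{e^{\langle w_c,z\rangle}}{\sum_{b\in S}e^{\langle w_b,z\rangle}},\qquad L_S(W)=\frac1{|S|}\sum_{a\in S}\Big(P_a\big[-\log p_S^W(a\mid z)\big]+\frac\lambda2\|w_a\|^2\Big).$$

The expectation $\mathbb E$ is over a uniform task $S$ and a uniform $a\in S$. The symbols $\mathbb E_a$ and $\operatorname{Var}_a$ condition on $a$, so that $S$ is uniform among tasks containing $a$.

### 3.2 Free Heads and Tied Heads

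We compare

$$\mathcal L_{\rm GBML}(\phi)=\mathbb E\min_W L_S(W),\qquad \mathcal L_{\rm tied}(\phi)=\min_{W\in\mathbb R^{C\times d}}\mathbb E\,L_S(W).$$

The first is the min–min objective in Section 4.2 of Wang, Zhao and Li (2021), which has no query–support split. It is also the objective of penalized MTL with independent heads. The second is their implemented model, given the same penalty so that tying is the only difference. Whole-classification pre-training has objective $\mathcal L_{\rm all}(\phi)=\min_W L_{[C]}(W)$.

Let $U^S=(u^S_a)_{a\in S}$ minimize $L_S$, and let $V=(v_a)_{a\in[C]}$ be the tied minimizer. Both are unique. Set

$$\operatorname{Gap}(\phi)=\mathcal L_{\rm tied}(\phi)-\mathcal L_{\rm GBML}(\phi),\qquad \Delta(k,\lambda)=\sup\operatorname{Gap}(\phi),$$

where the supremum is over $C$, $d$ and the feature distributions. The zero head shows that $0\le\Delta\le\log k$. Throughout,

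$$\beta=1/\lambda,\qquad \chi=\beta e^\beta/k .$$

### 3.3 Adaptation to Test Tasks

On a test task, both methods freeze $\phi$, fit a new head to the support set by minimizing the same penalized loss, and predict with that head.

## 4 Theoretical Analysis

We first determine $\Delta$, and then describe what happens on each side of the threshold. Full proofs are in Appendix B.

### 4.1 The Cost of Tying from an Optimization Perspective

The rescaled gradient of a task with respect to one row is

$$g_a^S(W):=k\nabla_{w_a}L_S(W)=\lambda w_a-\mu_a+\sum_{c\in S}P_c\big[p_S^W(a\mid z)\,z\big].\tag{1}$$

Since $L_S$ is $(\lambda/k)$-strongly convex, every $W\in\mathbb R^{C\times d}$ satisfies

$$\frac\lambda2\,\mathbb E\|u_a^S-v_a\|^2\ \le\ \operatorname{Gap}(\phi)\ \le\ \frac1{2\lambda}\,\mathbb E\|g_a^S(W)\|^2.\tag{2}$$

The tied minimizer is stationary on average over tasks. The main lemma shows that, with enough ways, it is nearly stationary for a typical task.

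**Lemma 1 (Task Gradients at the Tied Minimizer).** *There is an absolute constant $\chi_0>0$ such that, if $\beta\ge1$ and $\chi\le\chi_0$, then*

$$\max_a\|v_a\|\le\beta+2,\qquad \mathbb E\|g_a^S(V)\|^2\lesssim\frac{e^\beta}{\beta k}.$$

*Proof Sketch.* Stationarity limits the positive logits of a row $v_a$, weighted by the probability it receives, to a total of $\beta+2-\|v_a\|$. The longest rows therefore receive little probability at large logits. We combine this tradeoff with a variance inequality that deletes one class from the task. ∎

**Theorem 1 (Order of the Gap).** *For all $k\ge2$ and $0<\lambda\le1$,*

$$\Delta(k,\lambda)\asymp\min\big\{\log k,\ \lambda\log^2(1+\sqrt\chi)\big\}.$$

*In particular, $\Delta(k,\lambda)\asymp e^{1/\lambda}/k$ whenever $k\ge e^{1/\lambda}/\lambda$.*

**Remark.** The bound involves neither the number of classes nor the architecture. Over any family of representations, a minimizer of either objective is $\Delta$-optimal for the other. The objectives are not flat when $\Delta$ is small: zero features have loss $\log k$, while orthonormal classes have loss at most $\log k-\beta/2+e^\beta/k$.

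*Proof Sketch.* For the upper bound, insert into (2) the tied minimizer for a penalty just strong enough for Lemma 1. For the lower bound, place classes on coordinate axes. The optimal row of a class then depends on which competitors share its axis, and its standard deviation across tasks can be of order $\log(1+\sqrt\chi)$. ∎

Substituting $\lambda=\rho/\log k$ exhibits the transition.

**Corollary 1 (Phase Transition).** *Fix $\rho=\lambda\log k$. For all sufficiently large $k$, the order of $\Delta$ is as follows.*

| | $\rho>1$ | $\rho=1$ | $\rho<1$ |
|---|---|---|---|
| $\Delta(k,\lambda)$ | $k^{1/\rho-1}$ | $(\log\log k)^2/\log k$ | $(1-\rho)^2\log k$ |

### 4.2 Closeness from a Functional Perspective

**Theorem 2 (Closeness Above the Threshold).** *Let $\lambda\le1$ and $\chi\le\chi_0$. The following hold for every representation.*

*(i) Heads and predictions are close:*

$$\mathbb E\,P_a\Big[\mathrm{KL}\big(p_S^{U^S}(\cdot\mid z)\,\|\,p_S^V(\cdot\mid z)\big)\Big]+\frac\lambda2\,\mathbb E\|u_a^S-v_a\|^2=\operatorname{Gap}(\phi)\lesssim\frac{e^\beta}k .$$

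*(ii) If $\phi_\theta(x)$ is continuously differentiable in $\theta$, with Jacobian of operator norm at most $\Lambda$, then*

$$\|\nabla_\theta\mathcal L_{\rm tied}-\nabla_\theta\mathcal L_{\rm GBML}\|\lesssim\Lambda\beta\sqrt{e^\beta/k}.$$

*(iii) $\big|\mathcal L_{\rm all}(\phi)-\log(C/k)-\mathcal L_{\rm GBML}(\phi)\big|\lesssim e^\beta/k$.*

**Corollary 2 (Predictions on Unseen Tasks).** *In the setting of (ii), suppose that for all inputs the Jacobian is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $\theta$. Run gradient flow on $\mathcal L_{\rm tied}(\phi_\theta)$ and on $\mathcal L_{\rm GBML}(\phi_\theta)$ from the same initialization for time $T$. On any test task and any query, the two predicted probability vectors differ by $O(k^{-1/2})$ in $\ell_1$. The constant depends only on $\lambda$, $\Lambda$ and $T$.*

**Remark.** This is a counterpart, for the tied model, of the closeness theorem of Wang, Zhao and Li (2021). The small parameter is $k^{-1/2}$ instead of inverse depth, and the network is not linearized. Both flows keep their heads at the optimum.

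### 4.3 Separation Below the Threshold

**Theorem 3 (Maximal Separation).** *For every $\delta\in(0,1/2)$ there is $\rho_0>0$ with the following property. For every $k\ge2$, some representation with two samples per class satisfies*

$$\mathcal L_{\rm tied}\ge(1-\delta)\log k\ \text{ for all }\lambda>0,\qquad \mathcal L_{\rm GBML}\le\delta\log k\ \text{ whenever }\lambda\log k\le\rho_0 .$$

*Moreover, along any sequence of pairs $(k,\lambda)$, we have $\Delta/\log k\to1$ if and only if $\lambda\log k\to0$.*

*Proof Sketch.* Each class has a weak signal direction and a strong noise direction. A task head can ignore the noise directions present in its own task. Across all tasks, those directions span the feature space. An explicit dual certificate shows that tied rows gain almost nothing over the zero head. ∎

**Corollary 3 (Opposite Choices of Representation).** *Fix $k\ge2$ and $\eta\in(0,1/2)$. There are training classes, disjoint test classes and two representations $\phi,\psi$ such that, for all small $\lambda$:*

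- *GBML strictly prefers $\phi$, and tied MTL strictly prefers $\psi$.*
- *On every $k$-way test task, $\phi$ gives accuracy $1$ when the support set consists of the two feature values of each class.*
- *On every $k$-way test task, no classifier based on $\psi$ has accuracy above $1/k+\eta$.*

**Remark.** The corollary applies to the usual choice $k=5$. Its proof also shows that every task can be separable while the tied loss stays near $\log k$, even without a penalty.

### 4.4 Other Inner-Loop Losses

Wang, Zhao and Li (2021) list two further losses. With logits $s_c$ and true class $a$, these are the squared loss $\frac12\sum_{c\in S}(s_c-\mathbf 1_{c=a})^2$ of R2D2 and the SVM loss $\max_{c\in S}(\mathbf 1_{c\ne a}+s_c-s_a)$ of MetaOptNet.

**Proposition 1.** *If either loss replaces cross-entropy in $L_S$, then $\Delta(k,\lambda)\asymp1$ for all $k\ge2$ and $\lambda\le1$.*

For these losses the gap is thus a constant fraction of the loss of the zero head, however many ways are used.

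## 5 Conclusion

Selecting rows of one classifier reproduces the meta-learning objective once the number of ways passes a threshold at $\exp((1+o(1))/\lambda)$. Well below it, the two objectives can prefer opposite representations. The results are worst-case, the constants are not optimized, and we report no experiments. They suggest that the success of tied MTL at five ways relies on properties of the learned features beyond the shared formulation. Identifying those properties, and treating the query–support split, remain open.

# Appendix

**Overview.** Appendix A collects facts about random tasks and free heads. Appendix B proves the results in the order stated. When the head and task are clear, we write $s_c=\langle w_c,z\rangle$ and $p_c=p_S^W(c\mid z)$.

## A More on Random Tasks and Free Heads

**Lemma 2 (Deletion Inequality).** *Let $T$ be a uniform $\ell$-subset of an $n$-set, and let $F$ map sets of sizes $\ell$ and $\ell-1$ to a Euclidean space. Then*

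$$\mathbb E\|F(T)-\mathbb EF(T)\|^2\le\mathbb E\sum_{c\in T}\|F(T)-F(T\setminus c)\|^2 .$$

*Proof.* This is a standard form of the Bernoulli–Laplace spectral gap. Assume $\ell<n$. The adjacency matrix $A$ of the Johnson graph has largest eigenvalue $\ell(n-\ell)$ and second eigenvalue $\ell(n-\ell)-n$ (Diaconis and Shahshahani, 1987).

Consider the walk that deletes a uniform element $c$ and then adds a uniform non-member. Its matrix is $(\ell I+A)/(\ell(n-\ell+1))$, so its spectral gap is at least $1/\ell$. Its Dirichlet form is $\mathbb E\operatorname{Var}(F(T)\mid T\setminus c)$, which is at most $\mathbb E\|F(T)-F(T\setminus c)\|^2$. ∎

We apply Lemma 2 under $\mathbb E_a$, with $T=S\setminus a$. Call a task *good* for $W$ if $\|\sum_{c\in S}w_c\|\le k$. On a good task, Jensen's inequality gives $\sum_{c\in S}e^{s_c}\ge k/e$, and so

$$p_c\le e^{s_c+1}/k\qquad\text{for all }c\in S,\ \|z\|\le1.\tag{3}$$

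**Lemma 3 (Most Tasks Are Good).** *Suppose $\sum_{c\in[C]}w_c=0$ and $R:=\max_c\|w_c\|\le k^{1/4}$. If $k$ exceeds an absolute constant, then $\Pr(S\text{ is not good}\mid a\in S)\le k^{-5}$ for every $a$.*

*Proof.* Given $a\in S$, the vector $\sum_{c\in S}w_c$ has mean $(1-\frac{k-1}{C-1})w_a$, and variance at most $kR^2$ by Lemma 2. Its expected norm is therefore at most $R+R\sqrt k\le k/2$.

Reveal $S\setminus a$ in random order. Two choices of the next element can be coupled so that the final sets differ in at most one element. The Doob martingale of the norm thus has increments at most $2R$. Azuma's inequality bounds the probability by $e^{-k/(32R^2)}\le e^{-\sqrt k/32}\le k^{-5}$. ∎

**Lemma 4 (Free Heads).** *For every task, $\sum_{a\in S}u^S_a=0$ and $\|u_a^S\|\le\beta+1$. If $\beta\ge1$, then $\sum_{c\in S}P_c[p_S^{U^S}(a\mid z)]\le5\beta$ for each $a\in S$.*

*Proof.* Summing $g_a^S(U^S)=0$ over $a$ shows that the rows sum to zero. Hence $p_a\le e^{s_a}/k$ and $\sum_cP_c[p_a(s_a)_-]\le1$.

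Put $r=\|u_a^S\|$ and $J=\sum_cP_c[p_a(s_a)_+]$. The inner product of (1) with $u_a^S$ gives

$$0\le J\le r-r^2/\beta+1\le\beta+1-r,$$

where the last step is $(\beta-r)^2\ge0$. Splitting at $s_a=1$ gives $\sum_cP_c[p_a]\le e+J\le5\beta$. ∎

Finally, multiplying all features by $s\le1$ is equivalent to replacing $\lambda$ by $\lambda/s^2$. Hence **$\Delta$ is nondecreasing in $\beta$**, for each of the three losses.

## B Proofs

### B.1 Proof of Lemma 1

Choose $\chi_0\le1/500$ so small that every $k\ge e/\chi_0$ is large enough for Lemma 3 and satisfies $\log k<k^{1/4}$. Put $\varepsilon=e^{\beta+3}/k$. The hypothesis gives $\beta+2\le\log k$ and $\varepsilon(\beta+2)\le1/8$.

Stationarity of $V$ says that $\mathbb E_a\,g_a^S(V)=0$ for every $a$. Since $\sum_{a\in S}g_a^S(V)=\lambda\sum_{a\in S}v_a$, it follows that $\sum_{a\in[C]}v_a=0$.

**Step 1: Row norms.** Suppose for now that $\max_c\|v_c\|\le k^{1/4}$. Fix $a$, and put

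$$r=\|v_a\|,\qquad J(S)=\sum_{c\in S}P_c[p_a(s_a)_+].$$

The corresponding sum with $(s_a)_-$ is at most $1$ on good tasks, by (3), and is always at most $k^{5/4}$. By Lemma 3 its mean is at most $2$. The inner product of the stationarity equation with $v_a$ now gives

$$0\le\mathbb E_aJ\le r-r^2/\beta+2\le\beta+2-r=:h.\tag{4}$$

In particular $r\le\beta+2$.

To remove the supposition, note that this argument applies to the tied minimizer at every $\beta'\in(0,\beta]$. Its largest row norm is continuous in $\beta'$ and tends to $0$ as $\beta'\to0$. We have shown that this norm never lies in the nonempty interval $(\beta+2,k^{1/4}]$. It therefore stays at most $\beta+2$.

So (4) holds, and $p_c\le\varepsilon$ for all $c$ on good tasks.

**Step 2: The second moment of $J$.** Deleting a class $c\ne a$ changes $p_a$ to $p_a/(1-p_c)$. On a good task,

$$0\le\frac{p_a}{1-p_c}-p_a\le2p_ap_c.\tag{5}$$

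Thus $J(S)-J(S\setminus c)=j_c-D_c$, where

$$j_c=P_c[p_a(s_a)_+]\in[0,1],\qquad 0\le D_c\le2\sum_{b\in S}P_b[p_ap_c(s_a)_+].$$

We have $\sum_cj_c\le J$, $D_c\le2\varepsilon J$ and $\sum_cD_c\le2J$. Hence

$$\sum_{c\ne a}(j_c-D_c)^2\le J+4\varepsilon J^2\le J+J^2/2 .$$

On other tasks the sum of squared differences is at most $k^{7/2}$. Lemmas 2 and 3 give $\operatorname{Var}_aJ\le h+\frac12\mathbb E_aJ^2+1$, and therefore

$$\mathbb E_aJ^2\le2(1+h)^2.\tag{6}$$

**Step 3: The variance of the gradient.** Let $F_a(S)=\sum_{c\in S}P_c[p_az]$. By stationarity, $\mathbb E_a\|g_a^S(V)\|^2=\operatorname{Var}_aF_a$. Define

$$N_{ac}=\sum_{b\in S}P_b[p_ap_c],\qquad m_a=\sum_{c\in S}N_{ac}=\sum_{b\in S}P_b[p_a].$$

On a good task, (5) gives $\|F_a(S)-F_a(S\setminus c)\|\le P_c[p_a]+2N_{ac}$. On any task this difference is at most $2k$.

Jensen's inequality gives $\sum_cP_c[p_a]^2\le N_{aa}$. The bound $N_{ac}\le(N_{aa}+N_{cc})/2$ gives $\sum_{a,c}N_{ac}^2\le\sum_aN_{aa}m_a$. Apply Lemma 2 and average over $a$. Since goodness depends only on $S$, we obtain

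$$\mathbb E\|g_a^S(V)\|^2\le\mathbb E\big[\mathbf 1_{\rm good}\,N_{aa}(2+8m_a)\big]+4k^{-2}.\tag{7}$$

Now split at $s_a=1$, and use (3) and the fact that $e^s/s$ increases for $s\ge1$. On a good task,

$$m_a\le e^2+J,\qquad kN_{aa}\le e^4+\mathbf 1_{r>1}\frac{e^{r+1}}r\,J .$$

If $r>1$, then $\beta\le r+h\le r(1+h)$, so $e^{r+1}/r\le(1+h)e^{\beta+3-h}/\beta$. By (4) and (6),

$$k\,\mathbb E_a\big[\mathbf 1_{\rm good}N_{aa}(1+m_a)\big]\lesssim(1+h)+\frac{e^\beta}\beta(1+h)^3e^{-h}\lesssim\frac{e^\beta}\beta,$$

because $0\le h\le\beta+2$. Substituting into (7) completes the proof. ∎

### B.2 Proof of Theorem 1: Upper Bound

Write $\Psi$ for the right side of the theorem. Since $\Delta\le\log k$, it suffices to prove $\Delta\lesssim\lambda\log^2(1+\sqrt\chi)$.

If $k<e/\chi_0$, this last expression is bounded below uniformly in $\beta\ge1$, while $\Delta\le\log k$ is bounded above. If $\chi\le\chi_0$, then (2) and Lemma 1 give $\Delta\lesssim e^\beta/k=\lambda\chi$, as required.

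In the remaining case, choose $\beta'\in[1,\beta)$ with $\beta'e^{\beta'}=\chi_0k$. Let $V'$ be the tied minimizer for the penalty $1/\beta'$. At that penalty, Lemma 1 gives $\mathbb E\|g_a^S(V')\|^2\lesssim1/\beta'^2$. Changing the penalty to $1/\beta$ moves each $g_a^S(V')$ by at most

$$(1/\beta'-1/\beta)(\beta'+2)\le3(\beta-\beta')/\beta .$$

Use $W=V'$ in (2), together with $\beta/\beta'\le1+\beta-\beta'$:

$$\operatorname{Gap}\lesssim\frac\beta{\beta'^2}+\frac{(\beta-\beta')^2}\beta\lesssim\frac{(1+\beta-\beta')^2}\beta .$$

Finally, $1+\beta-\beta'\le1+\log(\chi/\chi_0)\lesssim\log(1+\sqrt\chi)$. ∎

### B.3 Proof of Theorem 1: Lower Bound

**The axis model.** Let each class be a point mass at $\xi\mathbf e_j$, where $j\in[d]$ and $\xi$ lies in a finite set $\Xi\subset(0,1]$. Take equally many classes of each type $(j,\xi)$, and let that number tend to infinity. The types in a task become independent and uniform.

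Let $r$ be the coordinate of $u_a^S$ along the axis of $a$. It depends only on the types. Since $v_a$ does not depend on $S$, inequality (2) gives, in the limit,

$$\Delta\ge\tfrac\lambda2\,\mathbb E\operatorname{Var}_a(r).\tag{8}$$

The objective $L_S$ separates over axes. Let $I\subseteq S$ be the set of classes on the axis of $a$. The optimal scalar weights $(w_c)_{c\in S}$ on that axis satisfy

$$\lambda w_c=\xi_c\mathbf 1_{c\in I}-\sum_{b\in I}\xi_b\,p(c\mid\xi_b),\qquad p(c\mid\xi)\propto e^{\xi w_c}.\tag{9}$$

They sum to zero. By uniqueness and symmetry, the classes outside $I$ share one weight, which is nonpositive by (9).

Define $t$ by $te^t=k$, so that $\chi\le1$ exactly when $\beta\le t$.

**Case I: $1\le\beta\le t$.** Take $\Xi=\{1\}$, and put $n=|I|$ and $y=n/k$. Solving (9) gives

$$r=(1-y)\omega,\qquad \omega\big(1+y(e^\omega-1)\big)=\beta,\qquad0<\omega\le\beta.\tag{10}$$

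These formulas hold for all $k$ and $\beta$, and $r$ is strictly decreasing in $y\in[0,1]$.

Put $B=\beta e^\beta$, and let $A\ge1$ be an absolute constant chosen below. For $y\le A/B$, equation (10) gives $\omega\ge\beta-A$ and $\omega\ge\beta/(1+A)$. Hence

$$\Big|\frac{d\omega}{dy}\Big|=\frac{\omega(e^\omega-1)}{1+y(e^\omega-1+\omega e^\omega)}\ge\frac{\omega(e^\omega-1)}{1+2A}\gtrsim B .$$

It follows that $|dr/dy|=\omega+(1-y)|d\omega/dy|\gtrsim B$ on this range. Indeed, the second term suffices if $y\le1/2$. Otherwise $B\le2A$, and the first term suffices.

Choose $d=\lceil B\rceil\in[3,k]$, and put $\nu=k/d\ge1$. Then $n-1\sim\mathrm{Bin}(k-1,1/d)$. For an independent copy $n'$,

$$\mathbb E(n-n')^2\ge\tfrac23\nu,\qquad\mathbb E(n-n')^4\le14\nu^2,\qquad\Pr\big(\max(n,n')>A\nu\big)\le4/A .$$

For large enough $A$, Cauchy–Schwarz gives $\mathbb E[(n-n')^2\mathbf 1_{n,n'\le A\nu}]\ge\nu/3$. On this event the slope bound applies, so $\operatorname{Var}_a(r)\gtrsim(B/k)^2\nu\gtrsim\chi$. By (8), $\Delta\gtrsim\lambda\chi\ge\Psi$.

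**Case II: $\beta=t+\delta$ with $50\le\delta\le t/4$.** Take $d=k$ and $\Xi=\{1,\xi\}$, where $\xi=\sqrt{t/\beta}$. Let $a$ have length $\xi$. We compare two events.

*The class is alone on its axis.* This has probability at least $1/e$. Here (9) reads $r=\beta\xi(1-p(a\mid\xi))$, so $0\le\xi r\le t$. The other weights equal $-r/(k-1)$. Since $t\ge200$,

$$p(a\mid\xi)\le\frac{e^{tk/(k-1)}}{k-1}\le\frac2t .$$

Therefore $r\ge\sqrt{t\beta}-3\ge t+\delta/3-3$.

*The class shares its axis with exactly one class $b$, of length $1$.* This has probability at least $1/(2e)$. We must have $w_b\ge w_a=r$, since otherwise subtracting the two equations (9) would give $\lambda(w_b-w_a)>0$. Hence

$$\lambda r\le\lambda w_b\le1-p(b\mid1)\le1-\frac{e^r}{2e^r+k}.$$

If $r=t+s$ with $s\ge0$, this implies

$$\delta\ge\frac{te^s}{2e^s+t}\ge\tfrac13\min\{e^s,t\}.$$

Because $\delta<t/3$, we get $e^s\le3\delta$. Thus $r\le t+\log(3\delta)$.

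The two values of $r$ differ by at least $\delta/3-3-\log(3\delta)\ge\delta/6$. Half of the classes have length $\xi$, so (8) gives $\Delta\gtrsim\delta^2/t$.

**The remaining ranges.** Let $k\ge3$, so that $t\ge1$, and let $\delta=\beta-t\ge0$. Then $\chi\le e^{2\delta}$ and $\log k\le2t$, so

$$\Psi\le\min\{2t,\ (1+\delta)^2/t\}.$$

Case I at $\beta=t$ and monotonicity give $\Delta\gtrsim1/t$. This suffices if $\delta\le50$ or $t\le200$. Otherwise Case II covers $\delta\le t/4$, and monotonicity gives $\Delta\gtrsim t$ for larger $\delta$.

For $k=2$, equations (8) and (10) with $d=2$ give $\Delta(2,1)>0$. Monotonicity and $\Psi\le\log2$ finish the proof. ∎

### B.4 Proof of Theorem 2 and Corollary 2

**Part (i).** The gradient of $L_S$ vanishes at $U=U^S$, and the Bregman divergence of log-sum-exp is a KL divergence. So every head $W$ satisfies

$$D:=L_S(W)-L_S(U)=\frac1k\sum_{a\in S}\Big(P_a\big[\mathrm{KL}(p^U\|p^W)\big]+\frac\lambda2\|w_a-u_a\|^2\Big).\tag{11}$$

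Take $W=V$, average over tasks and apply Theorem 1.

**Part (ii).** Let $W$ have rows of norm at most $3\beta$. The gradient of a sample's loss with respect to $z$ is $\sum_cp^W_cw_c-w_a$. Its difference from the same expression for $U$ is

$$(u_a-w_a)+\sum_cp_c^U(w_c-u_c)+\sum_c(p_c^W-p_c^U)w_c .$$

We average the norms of these three terms over the samples of the task.

- By (11), the first contributes at most $\sqrt{2\beta D}$.
- The masses $\sum_bP_b[p^U_c]$ average to $1$ over $c$, and are at most $5\beta$ by Lemma 4. By Cauchy–Schwarz, the second term contributes at most $\sqrt{5\beta}\sqrt{2\beta D}$.
- By Pinsker's inequality and (11), the third contributes at most $3\beta\sqrt{2D}$.

Thus, with the heads held fixed under differentiation,

$$\|\nabla_\theta L_S(W)-\nabla_\theta L_S(U)\|\lesssim\Lambda\beta\sqrt D.\tag{12}$$

Lemma 1 allows $W=V$. The envelope theorem and Jensen's inequality over $S$ give (ii).

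**Part (iii).** Let $W$ be either $V$ or the minimizer of $L_{[C]}$. By Lemmas 1 and 4, its rows sum to zero and have norm at most $\beta+2$. Keep $\varepsilon=e^{\beta+3}/k$. Fix $a$ and $z$, and put

$$Z_S=\frac1k\sum_{c\in S}e^{s_c},\qquad\bar Z=\frac1C\sum_{c\in[C]}e^{s_c}\ge1,\qquad Y=\frac{Z_S}{\mathbb E_aZ_S}.$$

The inclusion probabilities give $(1-1/k)\bar Z\le\mathbb E_aZ_S\le\bar Z+\varepsilon$. Lemmas 2 and 3 give

$$\operatorname{Var}_aY\le\frac{\varepsilon}{\mathbb E_aZ_S}\le2\varepsilon,\qquad\operatorname{Var}_a\log Y\le\mathbb E_a\sum_{c\in S\setminus a}\log^2(1-p_c)\le4\varepsilon+k^{-2}.$$

Here we used $|\log(1-p_c)|\le2p_c$ on good tasks and $|\log(1-p_c)|\le2\beta+5\le k$ on the others. Since $\mathbb E_a[Y\log Y]\ge0$,

$$0\le-\mathbb E_a\log Y\le\operatorname{Cov}_a(Y,\log Y)\lesssim\varepsilon .$$

Therefore $|\mathbb E_a\log(Z_S/\bar Z)|\lesssim\varepsilon$. Averaging over $a$ and $z\sim P_a$ gives

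$$|\mathbb EL_S(W)-L_{[C]}(W)+\log(C/k)|\lesssim\varepsilon .$$

This holds at both minimizers, so $|\mathcal L_{\rm tied}-\mathcal L_{\rm all}+\log(C/k)|\lesssim\varepsilon$. Part (i) completes the proof. ∎

**Corollary 2.** Constants here may depend on $\lambda$, $\Lambda$ and $T$. Consider any training or test task, with $k'$ classes. Let $U$ and $U'$ be its optimal heads at $\theta$ and $\theta'$, and put $\zeta=\|\theta-\theta'\|$.

By Lemma 4, all logits are $O(1)$. So all probabilities are $O(1/k')$, and $z\mapsto k'p^U(a\mid z)$ is $O(1)$-Lipschitz on the unit ball. The gradient (1) at $U$ vanishes at $\theta$, and hence is $O(\zeta)$ at $\theta'$. By strong convexity, $U$ is $O(\zeta^2)$-suboptimal at $\theta'$, and $\frac1{k'}\sum_a\|u_a-u_a'\|^2=O(\zeta^2)$.

This has two consequences. First, predictions are $O(1)$-Lipschitz in $\theta$, because the differential of softmax satisfies $\|dp\|_1\le2\sum_cp_c|ds_c|$. Second, $\nabla_\theta\mathcal L_{\rm GBML}$ is $O(1)$-Lipschitz. Indeed, moving $\theta$ to $\theta'$ with $U$ fixed changes the backbone gradient by $O(\zeta)$, and so does replacing $U$ by $U'$, by (12).

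By part (ii) and Grönwall's inequality, the two flows are $O(k^{-1/2})$ apart at time $T$. The first consequence finishes the proof. ∎

### B.5 Proof of Theorem 3 and Corollary 3

**Construction.** Fix an even integer $M\ge6/\delta$. Choose $y_1,\dots,y_M$ in the unit ball of $\mathbb R^M$, summing to zero, such that $\{y_i,\mathbf e_i:i\in I\}$ is linearly independent whenever $|I|\le M/2$. A generic choice works, because the zero-sum condition leaves any proper subfamily unconstrained.

Take $k$ mutually orthogonal copies of this configuration, called blocks, so that $C=d=Mk$. Class $a$ is uniform on the two points

$$z=\gamma y_a+\tfrac\sigma2\mathbf e_a,\qquad\sigma=\pm1 .$$

To choose $\gamma$, let $\pi$ be the probability, given $a\in S$, that $S$ contains exactly one other class of the block of $a$. It is positive for every $k\ge2$ and tends to $(1-1/M)^{M-1}$ as $k\to\infty$. So $\pi_*=\inf_k\pi>0$. Set

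$$\gamma=\frac{\delta\pi_*}{4(M-1)},$$

which does not depend on $k$.

**Free heads.** Suppose a block meets $S$ in a set $I$ with $|I|\le M/2$. For each $a\in I$, there is a vector $f_a$ in that block with $\langle f_a,y_c\rangle=\mathbf 1_{a=c}$ and $\langle f_a,\mathbf e_c\rangle=0$ for all $c\in I$. These vectors have norms at most some $K$ independent of $k$.

For a constant $A>1$, use the row $(A\log k/\gamma)f_a$. Samples of class $a$ then have correct logit $A\log k$ and all other logits zero. Give zero rows to the classes in more crowded blocks. A class has fewer than one blockmate in $S$ on average, so its block is crowded with probability at most $2/M$. Hence

$$\mathcal L_{\rm GBML}\le\frac2M\log k+2^{1-A}+\frac\lambda2\Big(\frac{AK}\gamma\Big)^2\log^2k .$$

Choosing $A$ large and then $\rho_0$ small makes this at most $\delta\log k$.

**Tied heads.** For any probability vector $q$ on $S$, with entropy $H(q)$, the Gibbs variational inequality gives

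$$-\log p_S^W(c\mid z)\ge H(q)+\sum_{a\in S}q(a)s_a-s_c .$$

Suppose we choose $q=q_{S,c,z}$ so that

$$\mathbb E_a\sum_{c\in S}P_c[q_{S,c,z}(a)\,z]=\mu_a\qquad\text{for every }a.\tag{13}$$

Then the terms linear in $W$ cancel on averaging, and $\mathcal L_{\rm tied}$ is at least the average entropy of $q$.

Take $q=(1-\delta)\,\mathrm{Unif}(S)+\delta q'$, so that $H(q)\ge(1-\delta)\log k$ by concavity. If $c$ has exactly one blockmate $b$ in $S$, put

$$q'(b)=\tfrac12\big(1+\sigma\kappa\langle y_b,\mathbf e_c\rangle\big),\qquad q'(c)=1-q'(b),$$

where $\sigma$ is the sign in $z$ and $\kappa\in[0,1]$. Otherwise put $q'(c)=1$.

We evaluate the left side of (13) for each part of $q$. The uniform distribution gives $\frac1k(1-\frac{k-1}{C-1})\mu_a$. The distribution $q'$ gives $\mu_a$ unless $a$ has exactly one blockmate $c$. In that case it gives

$$\tfrac12(\mu_a+\mu_c)+\tfrac\kappa4\big(\langle y_a,\mathbf e_c\rangle\mathbf e_c-\langle y_c,\mathbf e_a\rangle\mathbf e_a\big).$$

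Average over the $M-1$ choices of $c$, whose vectors $y_c$ sum to $-y_a$. The result is

$$\tfrac12\Big(1-\frac1{M-1}\Big)\mu_a+\frac{\kappa}{4(M-1)}\,y_a .$$

Since $\mu_a=\gamma y_a$, the left side of (13) equals $(\alpha+\kappa\pi/\pi_*)\mu_a$ for some $\alpha\in[0,1]$ independent of $a$ and $\kappa$. The choice $\kappa=(1-\alpha)\pi_*/\pi$ gives (13). Thus $\mathcal L_{\rm tied}\ge(1-\delta)\log k$ for every $\lambda$.

**Necessity of $\lambda\log k\to0$.** For any representation and task, let $\bar r$ be the mean row norm of $U^S$. The rows sum to zero, so $L_S(U^S)\ge(\log k-\bar r)_++\lambda\bar r^2/2$. Splitting at $\bar r=\frac12\log k$ gives

$$\mathcal L_{\rm GBML}\ge\min\{1/2,\ \lambda\log k/8\}\,\log k .$$

As $\mathcal L_{\rm tied}\le\log k$, the ratio $\Delta/\log k$ can tend to $1$ only if $\lambda\log k\to0$. ∎

**Corollary 3.** Let $\phi$ be the construction above with $\delta=\eta/2$, taking also $M\ge2k$. The test classes are a second copy in new coordinates. No block is ever crowded, so $\min_W L_S(W)\to0$ as $\lambda\to0$ for every training and test task. For small $\lambda$, the fitted head therefore gives the correct label probability above $1/2$ at all $2k$ feature values of the task. Meanwhile $\mathcal L_{\rm tied}(\phi)\ge(1-\eta/2)\log k$.

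Let $\psi$ equal $\mathbf e_a$ on a fraction $\eta$ of class $a$, and zero on the rest. The input can be taken to be the pair $(\phi,\psi)$. Both objectives at $\psi$ tend to $(1-\eta)\log k$ as $\lambda\to0$, which gives the two strict preferences. The zero feature carries no label information, so accuracy with $\psi$ is at most $\eta+(1-\eta)/k$. ∎

### B.6 Proof of Proposition 1

The zero head gives $\Delta\le1$. By monotonicity, it suffices to prove the lower bound at $\lambda=1$. Inequality (8) uses only strong convexity, so it still applies. Take the axis model with $\Xi=\{1\}$ and $d=k$. The events $|I|=1$ and $|I|=2$ each have probability at least $1/e$.

For the squared loss, $r=1/(|I|+1)$, which equals $1/2$ and $1/3$ on these events.

For the SVM loss with $|I|=1$, the margin $\omega=rk/(k-1)$ minimizes $(1-\omega)_++\frac{k-1}{2k}\omega^2$. Hence $\omega=1$ and $r\ge1/2$. With $|I|=2$, the two hinge losses sum to at least $2$, and zero weights attain this value. Hence $r=0$.

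In both cases $\operatorname{Var}_a(r)\gtrsim1$, and (8) gives the claim. ∎
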